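\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spt}{\operatorname{sp}}
\newcommand{\ldf}{\mathit{ComputeLDF}}
\newcommand{\alg}{\mathit{ComputeGain}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Bounded Verification with Near-Minimax Discrepancy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based verification turns one trajectory into a reachtube by means of a discrepancy function. Fan and Mitra showed how to compute a piece-wise exponential discrepancy function from Jacobian bounds, but their theorem does not limit how conservative it is. We analyze a polynomial-time procedure that is sound under the same assumptions on the dynamics. When the Jacobian is Lipschitz and the linearization along the trajectory is accurate enough, we prove that the procedure is nearly optimal on every instance. The comparison is with the smallest gain valid for all time-varying systems that share the trajectory, the linearization and the Lipschitz bounds on the Jacobian. In dimension $n$, at each of $k$ time points, the gain computed for initial radius $\delta$ is at most $1+\eta$ times this optimal gain for radius $O(n\log^2(2k)/\eta)\,\delta$. One may take $k=\lceil LT\rceil$, where $L$ is the Lipschitz constant and $T$ the time bound. The exponent of $n$ is sharp for this procedure. We also give planar systems on which the procedure certifies a constant gain from a ball of constant radius, whereas any method that propagates ellipsoids centered on the simulation needs radius $O(\sqrt{\log T/T})$.
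\end{abstract}

\section{Introduction}

A bounded-time safety property of a nonlinear system can be proved from finitely many simulations \cite{donze,fanmitra}. One covers the initial set with balls of radius $\delta$, simulates from each center, and bloats each simulation until it contains all trajectories from its ball. If a bloated simulation is inconclusive, then $\delta$ is halved. The amount of bloating is given by a \emph{discrepancy function}, which bounds the distance between two trajectories in terms of their initial states. A conservative discrepancy function forces a small $\delta$, and hence many simulations.

Fan and Mitra \cite{fanmitra} gave a subroutine, $\ldf$, that finds such a function automatically. Their main theorem says that its output is a valid local piece-wise exponential discrepancy function. The output can be far from the best one: as they observe, it grows like $e^t$ for a linear oscillator whose trajectories are bounded. Later work reduces the loss by choosing an optimal norm on each segment \cite{emsoft,tecs}, by enclosing the gradient of the flow \cite{lrt,lrtng}, or by optimizing a time-varying norm numerically \cite{normotope}. To our knowledge, no polynomial-time method has been proved to come close, over the whole horizon and for a positive initial radius, to the best bound that its information allows. Section~\ref{sec:related} gives more detail.

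This paper proves such a guarantee. The information is a trajectory, the linearization along it, and Lipschitz bounds on the Jacobian. Let $G^*(\delta,t)$ be the largest factor by which any system with these data separates two states of the $\delta$-ball at time $t$. No sound procedure that relies only on these data can return a smaller gain, whatever its running time. For a sufficiently accurate linearization, our procedure returns gains $g_i$ at the times $t_i$ with
\[
 g_i\le(1+\eta)\,G^*(\kappa\delta,t_i),\qquad \kappa=O\big(n\log^2(2k)/\eta\big),
\]
for every $\eta\in(0,1]$ (Theorem~\ref{thm:main}). Here $n$ is the dimension and $k$ is the number of time steps, which can be $\lceil LT\rceil$. No stability assumption is needed. For fixed $\eta$, matching the optimal gain within $1+\eta$ therefore costs at most $\log_2n+2\log_2\log_2(2k)+O(1)$ additional halvings of $\delta$.

The procedure is a variation-of-constants recursion, closely related to conservative linearization \cite{althoff}, and its soundness is routine. Our contribution is the converse. Whenever the recursion returns a large gain, we construct a system with the same data whose trajectories really do separate that much.

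We add two complements. First, no method that propagates centered ellipsoids can match the procedure on a family of planar systems, even with complete knowledge of the dynamics. This includes the coordinate transformations of \cite{fanmitra,tecs}. Second, the factor $n$ is necessary for this procedure. The results concern rates of growth: the absolute constant in $\kappa$ is large, and we report no experiments.

\section{Background}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The closed ball of radius $\delta$ around $x$ is $B_\delta(x)$, the unit ball is $B$, and $\oplus$ is the Minkowski sum. The support function of a set $K$ is $\spt_K(u)=\sup_{y\in K}u^Ty$, which may be infinite. All Gaussian vectors have mean zero.

\subsection{Simulations and Discrepancy Functions}

Consider the $n$-dimensional system
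\begin{equation}\label{eq:system}
 \dot x=f(t,x),\qquad 0\le t\le T.
\end{equation}
The function $f$ is locally bounded, measurable in $t$, and continuously differentiable in $x$ with Jacobian $J_f$. It has a Lipschitz constant $L>0$ in $x$. The trajectory from $x$ is $\xi(x,t)$. We fix the simulated initial state $\theta$ and abbreviate $\xi(t)=\xi(\theta,t)$.

\begin{definition}\label{def:gain}
Let $\delta>0$, and let $g:[0,T]\to(0,\infty)$ be continuous, with $g(0)=1$ and $\log g$ piece-wise linear. Suppose that
\[
 \|\xi(x_1,t)-\xi(x_2,t)\|\le g(t)\|x_1-x_2\|\qquad\text{for all }x_1,x_2\in B_\delta(\theta),\ t\in[0,T].
\]
Then the right side is a \emph{$B_\delta(\theta)$-local piece-wise exponential discrepancy function}, and $g$ is its \emph{gain}.
\end{definition}

This is the kind of function computed in \cite[Theorem 3.9]{fanmitra}. The exponents $b[i]$ there are the slopes of $\log g$.

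A \emph{linearization} is a measurable matrix function $A(t)$ with $\|A(t)\|\le L$, meant to approximate $J_f(t,\xi(t))$. It is \emph{exact} if the two are equal. For example, one can evaluate the Jacobian along an interpolant of the simulation. Let $\Phi(t,s)$ be the transition matrix of $\dot y=A(t)y$, so that $\|\Phi(t,s)\|\le e^{L|t-s|}$.

Fix times $0=t_0<\dots<t_k=T$ with $\tau_j:=t_{j+1}-t_j\le1/L$. The simulation and the linearization may use a finer grid, so $k=\lceil LT\rceil$ is always possible. We put
\[
 \Phi_{ij}=\Phi(t_i,t_j),\qquad \varphi_{ij}=\|\Phi_{ij}\|,\qquad \ell=1+\lceil\log_2k\rceil .
\]

\subsection{The Optimal Gain}

Let $H_0,\dots,H_{k-1}\ge0$ be given, and put $H(t)=H_j$ on $[t_j,t_{j+1})$.

\begin{definition}\label{def:opt}
Let $\tilde f$ be a system of the form \eqref{eq:system}, with any finite Lipschitz constant and with trajectories $\tilde\xi$. It is \emph{consistent} with $(\xi,A,H)$ if $\xi(t)$ is one of its trajectories, $J_{\tilde f}(t,\xi(t))=A(t)$, and $J_{\tilde f}(t,\cdot)$ has Lipschitz constant $H(t)$. The \emph{optimal gain} is
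\[
 G^*(r,t)=\sup_{\tilde f\text{ consistent}}\ \sup_{x_1\ne x_2\in B_r(\theta)}
 \frac{\|\tilde\xi(x_1,t)-\tilde\xi(x_2,t)\|}{\|x_1-x_2\|}\in(0,\infty].
\]
\end{definition}

Any gain for radius $r$ that follows from $(\xi,A,H)$ alone is at least $G^*(r,t)$. Further knowledge of $f$ can of course justify a smaller one.

\section{Local discrepancy function}

This section presents the procedure $\alg$ and compares its output with $G^*$. The procedure records the effect of the nonlinearity on each time interval separately, and transports it to later times with the linearization.

\subsection{ComputeGain Algorithm}

For $n\times n$ matrices $M_j$, define
\[
 \Gamma\big((M_j)_j\big)=\max_{X\in\reals^{n\times n},\ \|X\|_F=1}\ \sum_j\|M_j^TX\|_F .
\]
Restricting $X$ to rank one gives the radius of $\bigoplus_jM_jB$. Thus $\Gamma$ is an upper bound on this radius, of the kind studied in \cite{nesterov}. The choice $X=I/\sqrt n$ gives the first of the inequalities
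\begin{equation}\label{eq:gamma}
 n^{-1/2}\sum_j\|M_j\|\le\Gamma\le\sum_j\|M_j\| .
\end{equation}
With $S=XX^T$, the number $\Gamma$ is the maximum of the concave function $\sum_j(\operatorname{tr}M_j^TSM_j)^{1/2}$ over positive semidefinite $S$ of trace one. This is a semidefinite program. We need only a number $\widehat\Gamma$ with
\[
 \Gamma\le\widehat\Gamma\le\min\Big\{2\Gamma,\ \sum_j\|M_j\|\Big\},
\]
and such a number can be found in polynomial time.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE \textbf{Input:} the simulation, $A$, $J_f$, $L$, $\delta$
\STATE $g_0\gets1$
\FOR{$j=0,\dots,k-1$}
 \STATE $d_j\gets\delta g_je^{L\tau_j}$
 \STATE $\rho_j\gets$ an upper bound on $\|J_f(t,x)-A(t)\|$ for $t\in[t_j,t_{j+1})$ and $x\in B_{d_j}(\xi(t))$
 \STATE $\omega_j\gets e^{2L\tau_j}\tau_j\rho_jg_j$
 \STATE $g_{j+1}\gets\varphi_{j+1,0}+\widehat\Gamma\big((\omega_m\Phi_{j+1,m})_{m\le j}\big)$
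\ENDFOR
\RETURN $g(t)=\min_{0\le i\le k}g_ie^{L|t-t_i|}$
\end{algorithmic}
\caption{Algorithm $\alg$.}\label{fig:alg}
\end{figure}

Figure~\ref{fig:alg} gives the procedure. Lines 4 and 5 follow $\ldf$: the Lipschitz constant gives a coarse enclosure for one step, and the variation of the Jacobian is bounded over that enclosure. Given the matrices $\Phi_{j+1,j}$ and the bounds of Line 5, the work consists of $O(k^2)$ matrix products and norms and $k$ evaluations of $\widehat\Gamma$. It takes polynomially many arithmetic operations in $n$ and $k$.

Soundness will hold for every choice of $A$ and of the upper bounds $\rho_j$. For near-optimality we assume that
\begin{equation}\label{eq:acc}
 \rho_j\le2H_jd_j\qquad(0\le j<k).
\end{equation}
Suppose that on the $j$th interval the Jacobian is $H_j$-Lipschitz over the coarse enclosure. For the exact linearization, $\rho_j=H_jd_j$ is then a valid choice. More generally, $\rho_j=2H_jd_j$ is valid if $\|A(t)-J_f(t,\xi(t))\|\le H_jd_j$. So \eqref{eq:acc} can be met whenever $A$ is the Jacobian along a curve that stays within $d_j$ of the true trajectory.

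\subsection{Analysis of ComputeGain}

We first prove soundness. The remaining lemmas construct a consistent system that attains the computed gain from a larger ball.

\begin{lemma}\label{lem:sound}
Let $x_1,x_2\in B_\delta(\theta)$ and $y(t)=\xi(x_1,t)-\xi(x_2,t)$. For every $i$,
\[
 y(t_i)\in\|y(0)\|\,Z_i,\qquad\text{where } Z_i=\Phi_{i0}B\oplus\bigoplus_{j<i}\omega_j\Phi_{ij}B\subseteq g_iB .
\]
\end{lemma}

\begin{proof}
The inclusion $Z_i\subseteq g_iB$ follows from Line 7. We prove the other claim by induction on $i$, for all pairs at once. It is clear for $i=0$.

Let $j<i$ and $t\in[t_j,t_{j+1})$. The induction hypothesis and Gronwall's inequality give $\|y(t)\|\le e^{L\tau_j}g_j\|y(0)\|$. The same bound for the pairs $(x_1,\theta)$ and $(x_2,\theta)$ puts both trajectories in the convex set $B_{d_j}(\xi(t))$. Integrating the Jacobian along the segment between them gives $\dot y=(A(t)+E(t))y$ with $\|E(t)\|\le\rho_j$. By variation of constants,
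\[
 y(t_i)=\Phi_{i0}y(0)+\sum_{j<i}\Phi_{ij}w_j,\qquad w_j=\int_{t_j}^{t_{j+1}}\Phi(t_j,t)E(t)y(t)\,dt .
\]
The bounds above give $\|w_j\|\le\omega_j\|y(0)\|$.
\end{proof}

Next we describe the deviations that consistent systems can produce. Call an absolutely continuous function $y$ \emph{admissible} if
\[
 \|\dot y(s)-A(s)y(s)\|\le\tfrac12H(s)\|y(s)\|^2\quad\text{almost everywhere.}
\]
We call $\dot y-Ay$ its \emph{forcing}. Let $K(r,t)$ be the set of values $y(t)$ of admissible functions on $[0,t]$ with $\|y(0)\|\le r$. This set is symmetric about the origin and contains $r\Phi(t,0)B$. Let $R(r,t)=\sup\{\|y\|:y\in K(r,t)\}$.

\begin{lemma}\label{lem:witness}
If $y$ is admissible on $[0,t]$, then $\xi+y$ is a trajectory on $[0,t]$ of a consistent system with Lipschitz constant at most $L+\sup_{s<t}H(s)\|y(s)\|$. In particular,
\[
 \|\Phi(t,0)\|\le R(r,t)/r\le G^*(r,t).
\]
\end{lemma}

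\begin{proof}
Write the forcing as $\frac12H(s)\|y(s)\|^2a(s)$, with $a$ measurable and $\|a(s)\|\le1$. For $d\ge0$ let
\[
 \psi_d(z)=\begin{cases}\|z\|^2/2,&\|z\|\le d,\\ d\|z\|-d^2/2,&\|z\|>d.\end{cases}
\]
The gradient of $\psi_d$ is the projection onto $B_d(0)$. It is $1$-Lipschitz, bounded by $d$, and zero at the origin. The required system is
\[
 \tilde f(s,x)=f(s,\xi(s))+A(s)(x-\xi(s))+H(s)\,\psi_{\|y(s)\|}(x-\xi(s))\,a(s),
\]
with the last term omitted for $s\ge t$. Comparing its trajectories from $\theta+y(0)$ and from $\theta$ gives $R/r\le G^*$. The other inequality follows from $r\Phi(t,0)B\subseteq K(r,t)$.
\end{proof}

We will work with a discrete version of admissibility. Put $h_j=H_j\tau_j/200$.

\begin{lemma}\label{lem:discrete}
Suppose that $\|y_0\|\le r$ and
\begin{equation}\label{eq:discrete}
 y_m=\Phi_{m0}y_0+\sum_{j<m}\Phi_{mj}w_j\quad(m\le i),\qquad \|w_j\|\le h_j\|y_j\|^2\quad(j<i).
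\end{equation}
Then $u^Ty_i\le\spt_{K(r,t_i)}(u)$ for every $u\in\reals^n$.
\end{lemma}

\begin{proof}
On $[t_j,t_{j+1}]$, the path $y(s)=\Phi(s,t_j)\big(y_j+(s-t_j)w_j/\tau_j\big)$ joins $y_j$ to $y_{j+1}$. If $h_j\|y_j\|\le1/2$, then $\|w_j\|\le\|y_j\|/2$, and so $\|y(s)\|\ge\|y_j\|/(2e)$. The forcing then has norm at most
\[
 \frac{e\,h_j\|y_j\|^2}{\tau_j}\le\frac{4e^3}{200}H_j\|y(s)\|^2\le\tfrac12H_j\|y(s)\|^2 .
\]
If $h_j\|y_j\|\le1/2$ for all $j<i$, it follows that $y_i\in K(r,t_i)$.

Otherwise let $j$ be the first index with $h_j\|y_j\|>1/2$. Then $y_j\in K(r,t_j)$ and $H_j\tau_j\|y_j\|>100$. The path $\mu(s)\Phi(s,t_j)y_j$ is admissible when $\mu(t_j)=1$ and $\dot\mu=H_j\|y_j\|\mu^2/(2e)$. This $\mu$ blows up after time $2e/(H_j\|y_j\|)<\tau_j/2$. We can therefore freeze $\mu$ at an arbitrarily large value during the first half of the interval.

During the second half, follow $\Phi(s,t_j)(\mu y_j+\lambda(s)w)$, where $\lambda$ rises linearly from $0$ to $1$ and $w$ is any vector with $\|w\|\le\mu\|y_j\|/2$. The forcing is $O(\mu)$, while the permitted forcing is at least a positive multiple of $\mu^2$. So this path is admissible for large $\mu$. Continuing without forcing until $t_i$, we see that $K(r,t_i)$ contains arbitrarily large balls. Since it is symmetric, its support function is infinite at every $u\ne0$.
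\end{proof}

Choosing the $w_j$ in \eqref{eq:discrete} directly is difficult, because an early choice can shrink a later $y_j$ and with it the permitted size of $w_j$. The next lemma replaces this constrained problem by an unconstrained one. It is a duality of the type introduced by Toland \cite{toland}.

\begin{lemma}\label{lem:dual}
Let $q_0,\dots,q_i\in\reals^n$, with $q_j=0$ whenever $j<i$ and $h_j=0$. Suppose that the vectors
\[
 P=\sum_{m=0}^i\Phi_{m0}^Tq_m,\qquad p_j=\sum_{m=j+1}^i\Phi_{mj}^Tq_m\quad(j<i)
\]
are nonzero. Then
\[
 \spt_{K(r,t_i)}(q_i)\ge r\|P\|-\sum_{j<i,\ h_j>0}\frac{\|q_j\|^2}{4h_j\|p_j\|}.
\]
\end{lemma}

\begin{proof}
In \eqref{eq:discrete} take $y_0=rP/\|P\|$ and, recursively, $w_j=h_j\|y_j\|^2p_j/\|p_j\|$. Exchanging the order of summation gives $\sum_{m\le i}q_m^Ty_m=P^Ty_0+\sum_{j<i}p_j^Tw_j$. Hence
\[
 q_i^Ty_i\ge r\|P\|+\sum_{j<i}\big(h_j\|p_j\|\|y_j\|^2-\|q_j\|\|y_j\|\big).
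\]
Minimize each summand over $\|y_j\|$ and apply Lemma~\ref{lem:discrete}.
\end{proof}

We now need vectors $q_m$ for which none of the sums $p_j$ suffers much cancellation. We choose them at random, with the help of two standard facts that are proved in the appendix. The first is a matrix form of Lewis's lemma \cite{lewis}.

\begin{lemma}\label{lem:lewis}
Let $(M_m)$ be finitely many $n\times n$ matrices, each zero or invertible. There are $n\times n$ matrices $X_m$ with $\|X_m\|_F\le1$ such that, for every $n\times n$ matrix $N$,
\[
 \sum_m\|NM_m\|\le\sqrt n\,\Big\|\sum_mNM_mX_m\Big\|_F .
\]
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $p,q$ be jointly Gaussian vectors with $\sigma^2=\E\|p\|^2>0$, and let $0<\epsilon\le1$. Then
\[
 \Pr(\|p\|\le\epsilon\sigma)\le2\epsilon,\qquad
 \E\Big[\frac{\|q\|^2}{\|p\|}\mathbf 1_{\{\|p\|>\epsilon\sigma\}}\Big]\le\frac{\E\|q\|^2}{\sigma}\Big(1+2\ln\frac1\epsilon\Big).
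\]
\end{lemma}

Lemma~\ref{lem:lewis} controls one sum. A dyadic decomposition, as in the classical bound for triangular truncation \cite{kp}, controls all the tails of the sum together.

\begin{lemma}\label{lem:spread}
Let $1\le i\le k$ and $\alpha_0,\dots,\alpha_{i-1}\ge0$. There are jointly Gaussian vectors $q_0,\dots,q_{i-1}$ such that, for all $m,j<i$,
\begin{align}
 \E\|q_m\|^2&\le2n\ell^2\alpha_m^2,\label{eq:s1}\\
 \E\Big\|\sum_{j<m<i}\Phi_{mj}^Tq_m\Big\|^2&\ge\Big(\sum_{j<m<i}\alpha_m\varphi_{mj}\Big)^2,\label{eq:s2}\\
 \E\Big\|\sum_{m<i}\Phi_{m0}^Tq_m\Big\|^2&\ge\ell^2\Big(\sum_{m<i}\alpha_m\varphi_{m0}\Big)^2.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Let $I_0=\{0,\dots,2^{\ell-1}-1\}$, which contains every index below $k$. Put $M_m=\alpha_m\Phi_{m0}^T$ for $m<i$, and $M_m=0$ for the other $m\in I_0$. For each dyadic interval $I\subseteq I_0$, apply Lemma~\ref{lem:lewis} to $(M_m)_{m\in I}$ and call the resulting matrices $X_m^I$. Take independent standard Gaussian vectors $\zeta_I$ and $\zeta'$ in $\reals^n$, and set
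\[
 q_m=\alpha_m\sqrt n\,\Big(\sqrt\ell\sum_{I\ni m}X_m^I\zeta_I+\ell\,X_m^{I_0}\zeta'\Big).
\]
Each index lies in exactly $\ell$ dyadic intervals, which gives \eqref{eq:s1}.

In each second moment, the contributions of the independent vectors $\zeta_I,\zeta'$ add, so we may discard any of them. The set $\{m\in I_0:m>j\}$ is a disjoint union of at most $\ell$ dyadic intervals. Let $I$ be one of them, and let $N=(\Phi_{j0}^T)^{-1}$, so that $NM_m=\alpha_m\Phi_{mj}^T$ for $m<i$. The contribution of $\zeta_I$ to the left side of \eqref{eq:s2} is
\[
 n\ell\,\Big\|\sum_{m\in I}NM_mX_m^I\Big\|_F^2\ge\ell\Big(\sum_{m\in I,\ m<i}\alpha_m\varphi_{mj}\Big)^2 .
\]
Summing over these intervals and using the Cauchy--Schwarz inequality gives \eqref{eq:s2}. The contribution of $\zeta'$, with $N$ the identity, gives \eqref{eq:s3}.
\end{proof}

The following lemma is the central step. The scalar recursion in it assumes that every perturbation is as large as possible and points in the worst direction for all later times at once. The lemma shows that admissible deviations achieve as much after a modest enlargement of the initial ball.

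\begin{lemma}\label{lem:key}
Let $s>0$, and define
\begin{equation}\label{eq:volterra}
 v_m=s\varphi_{m0}+\sum_{j<m}\varphi_{mj}h_jv_j^2\qquad(0\le m\le k).
\end{equation}
Let $\kappa_0=272n\ell^2$ and $K=K(\kappa_0s,t_i)$, and let $\zeta$ be a standard Gaussian vector in $\reals^n$. For every $n\times n$ matrix $X$ with $\|X\|_F=1$,
\[
 Q:=\sum_{j<i}h_jv_j^2\,\|\Phi_{ij}^TX\|_F\le\frac{16}{\kappa_0}\,\E\,\spt_K(X\zeta).
\]
\end{lemma}

\begin{proof}
We may assume $Q>0$. Put $\chi_j=\|\Phi_{ij}^TX\|_F>0$. For $j=i-1,\dots,0$ define
\[
 \pi_j=\chi_j+\sum_{j<m<i}\alpha_m\varphi_{mj},\qquad\alpha_j=2h_j\pi_jv_j .
\]
Let $W=\sum_{j<i}h_j\pi_jv_j^2$ and $U=\sum_{m<i}\alpha_m\varphi_{m0}$. Multiply \eqref{eq:volterra} by $\alpha_m$ and sum over $m<i$. This gives $2W=sU+\sum_{j<i}h_jv_j^2(\pi_j-\chi_j)$, that is,
\begin{equation}\label{eq:identity}
 sU=W+Q .
\end{equation}

Take $q_0,\dots,q_{i-1}$ from Lemma~\ref{lem:spread}, independent of $\zeta$, and let $q_i=X\zeta$. If $h_j=0$, then $\alpha_j=0$ and $q_j=0$. Define $P$ and $p_j$ as in Lemma~\ref{lem:dual}. By independence, \eqref{eq:s2} and \eqref{eq:s3},
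\[
 \sigma_j^2:=\E\|p_j\|^2\ge\chi_j^2+(\pi_j-\chi_j)^2\ge\pi_j^2/2,\qquad
 \sigma^2:=\E\|P\|^2\ge\ell^2U^2>0 .
\]
Let $\Omega$ be the event that $\|P\|>\sigma/8$ and $\|p_j\|>\sigma_j/(8k)$ for all $j<i$. Lemma~\ref{lem:gauss} and a union bound give $\Pr(\Omega)\ge1/2$. Hence, by \eqref{eq:identity},
\[
 \E\big[\kappa_0s\|P\|\mathbf 1_\Omega\big]\ge\frac{\kappa_0\ell\,sU}{16}=17n\ell^3(W+Q).
\]
Next, $1+2\ln(8k)\le6\ell$. For $h_j>0$, Lemma~\ref{lem:gauss} and \eqref{eq:s1} therefore give
\[
 \E\Big[\frac{\|q_j\|^2}{4h_j\|p_j\|}\mathbf 1_\Omega\Big]
 \le\frac{2n\ell^2\alpha_j^2\cdot6\ell\cdot\sqrt2}{4h_j\pi_j}
 \le17n\ell^3\,h_j\pi_jv_j^2 .
\]
These terms sum to at most $17n\ell^3W$. Use Lemma~\ref{lem:dual} with $r=\kappa_0s$ on $\Omega$, and use $\spt_K\ge0$ off $\Omega$. We obtain
\[
 \E\,\spt_K(X\zeta)\ge17n\ell^3Q\ge\kappa_0Q/16 .\qedhere
\]
\end{proof}

Combining these lemmas gives the main theorem. Let $C=272\cdot32\cdot8200<10^8$. We have not tried to optimize this constant.

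\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] The function $g$ returned by $\alg$ is the gain of a $B_\delta(\theta)$-local piece-wise exponential discrepancy function of the system \eqref{eq:system}.
\item[(b)] Suppose that \eqref{eq:acc} holds. Let $0<\eta\le1$ and $\kappa=Cn\ell^2/\eta$. Then, for $0\le i\le k$,
\[
 g(t_i)\le g_i\le\|\Phi(t_i,0)\|+\eta\,\frac{R(\kappa\delta,t_i)}{\kappa\delta}\le(1+\eta)\,G^*(\kappa\delta,t_i).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:sound}, $g_i$ is a valid gain at time $t_i$. By Gronwall's inequality, forwards and backwards in time, $g_ie^{L|t-t_i|}$ is valid at time $t$. So the minimum $g(t)$ is valid. Its logarithm is continuous and piece-wise linear. Finally $g(0)\le g_0=1$, and validity forces $g(0)\ge1$.

(b) Put $s_0=8200\,\delta$ and $s=32s_0/\eta$, so that $\kappa_0s=\kappa\delta$. From \eqref{eq:acc} and $L\tau_j\le1$,
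\[
 \omega_j\le2e^3H_j\tau_j\delta g_j^2\le s_0h_jg_j^2 .
\]
Line 7 and $s_0\le s$ now give $g_m\le\varphi_{m0}+\sum_{j<m}\varphi_{mj}\,sh_jg_j^2$. By induction $g_m\le v_m/s$, where $v_m$ is defined by \eqref{eq:volterra}. Therefore $\omega_j\le(\eta/32)\,h_jv_j^2/s$. With $K=K(\kappa\delta,t_i)$, Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:dir}
 \sum_{j<i}\omega_j\|\Phi_{ij}^TX\|_F\le\frac{\eta}{2\kappa\delta}\,\E\,\spt_K(X\zeta)\qquad\text{whenever }\|X\|_F=1 .
\end{equation}
We have $\spt_K(X\zeta)\le R(\kappa\delta,t_i)\|X\zeta\|$ and $\E\|X\zeta\|\le1$. Maximizing \eqref{eq:dir} over $X$ and using $\widehat\Gamma\le2\Gamma$ gives $g_i-\varphi_{i0}\le\eta R(\kappa\delta,t_i)/(\kappa\delta)$. The last inequality of the theorem follows from Lemma~\ref{lem:witness}.
\end{proof}

The minimum of two gains is again a gain. Taking the minimum of $g$ and the output of $\ldf$ thus gives a discrepancy function that is never worse than that of \cite{fanmitra} and also satisfies the bound in (b).

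The semidefinite programs can be avoided by replacing $\widehat\Gamma$ with $\sum_j\|M_j\|$. By \eqref{eq:gamma}, the same proof with $\eta/\sqrt n$ in place of $\eta$ then gives (b) with $\kappa=Cn^{3/2}\ell^2/\eta$.

\subsection{Comparison with coordinate transformations}

Bounding the matrix measure over the tube in a quadratic norm produces ellipsoids centered on the simulation, each of which the flow maps into the later ones. The norm may switch or vary continuously in time. The transformations of \cite{fanmitra,emsoft,tecs}, the ellipsoidal method of \cite{ldi} and the Euclidean normotopes of \cite{normotope} all work in this way. The following example shows that this structure alone can cost a power of the horizon.

Let $M\ge2$ be an integer and $D=\lceil\ln M\rceil$. With $\psi_1$ as in the proof of Lemma~\ref{lem:witness}, consider
\begin{equation}\label{eq:example}
 \dot x_1=0,\qquad\dot x_2=a(t)x_2+H(t)\psi_1(x_1).
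\end{equation}
The coefficients have period $3D+1$. In each period, $(a,H)$ equals $(-1,0)$ for time $2D$, then $(0,e^{-D})$ on a \emph{window} of length one, and then $(1,0)$ for time $D$. We take $\theta=0$, $L=1$ and $T=M(3D+1)$, with unit time steps and the exact linearization.

\begin{proposition}\label{prop:ellipse}
For the system \eqref{eq:example} the following hold.
\begin{enumerate}
\item[(a)] If $\delta\le1/100$, then $\alg$ with $\rho_j=H_jd_j$ returns $g(t)\le5$ for all $t$.
\item[(b)] Let $E_0,\dots,E_M$ be ellipses centered at the origin, with $B_\delta(0)\subseteq E_0$, such that the flow over one period maps each $E_m$ into $E_{m+1}$. If they all lie in $B_{\gamma\delta}(0)$ and $\gamma\delta\le1$, then $\delta\le2\gamma/\sqrt M=O(\gamma\sqrt{\log T/T})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Here $\Phi(t,s)=\operatorname{diag}(1,\exp\int_s^ta)$, so $\varphi_{i0}=1$. We have $\omega_j=0$ unless a window starts at $t_j$. In that case $\omega_j\le21\delta e^{-D}g_j^2$ and $\varphi_{ij}\le e^D$ for all $i>j$. Moreover, $\varphi_{ij}=1$ from the start of the next window onwards.

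By induction, $g_j\le1+84\delta Me^{-D}\le2$ at the start of every window. At any other time $t_i$, the most recent window contributes at most $84\delta$ more, so $g_i\le3$. Hence $g(t)\le3e^{1/2}<5$.

(b) One period maps $(x_1,x_2)$ to $(x_1,e^{-D}x_2+x_1^2/2)$ when $|x_1|\le1$. Let $(a_m,b_m)$ be a point of $E_m$ with largest first coordinate. Then $\delta\le a_m\le a_{m+1}\le1$. The ellipse $E_{m+1}$ is symmetric and contains the images of $\pm(a_m,b_m)$. It therefore contains both points $(a_m,e^{-D}b_m\pm a_m^2/2)$.

The vertical chord of $E_{m+1}$ at abscissa $a_m$ is $(1-a_m^2/a_{m+1}^2)^{1/2}$ times as long as the vertical chord through the origin. The latter has length at most $2\gamma\delta$. Thus $a_m^4\le4\gamma^2\delta^2(1-a_m^2/a_{m+1}^2)$, and so
\[
 \frac1{a_m^2}-\frac1{a_{m+1}^2}\ge\frac{a_m^2}{4\gamma^2\delta^2}\ge\frac1{4\gamma^2}.
\]
Summing over $m<M$ gives $\delta^{-2}\ge M/(4\gamma^2)$.
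\end{proof}

\subsection{Dependence on the dimension}

We next show that the exponent of $n$ in Theorem~\ref{thm:main} cannot be lowered for $\alg$.

\begin{proposition}\label{prop:dim}
For every $n\ge2$ there are data with $L=1$ and $k=T=O(n\log n)$ such that $G^*(1/8,T)\le2$, while $\alg$ with $\rho_j=H_jd_j$ gives $g_k\ge1+n\delta/\sqrt2$. Consequently, a bound $g_k\le2G^*(\kappa\delta,T)$ for all $\delta$ requires $\kappa>n/40$.
\end{proposition}

\begin{proof}
Let $D=\lceil\frac12\ln n\rceil$ and $\lambda=e^D\ge\sqrt n$, and let $\Pi_c$ be the projection onto the $c$th coordinate. For $c=1,\dots,n$ in turn, let $A=\Pi_c$ for time $D$, then $A=0$ on a window of length one, and then $A=-\Pi_c$ for time $D$. Let $H=\lambda^{-2}$ on the windows and $H=0$ elsewhere. Take $\xi=0$ and unit time steps. Note that $\Phi(T,0)=I$.

If a window starts at $t_j$, then $g_j\ge\varphi_{j0}=\lambda$, so $\omega_j\ge\delta$. Also $\|\Phi_{kj}\|_F\ge\sqrt{n-1}$. There are $n$ windows, so the choice $X=I/\sqrt n$ gives $g_k\ge1+n\delta/\sqrt2$.

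For an absolutely continuous function $z$, let $\bar z(t)$ be the vector with entries $|z_c(0)|+\int_0^t|\dot z_c|$. Minkowski's inequality gives $\|\bar z(t)\|\le\|z(0)\|+\int_0^t\|\dot z\|$. On the $c$th window, $H\|\Phi(s,0)z\|^2\le z_c^2+\|z\|^2/n$. Therefore
\begin{equation}\label{eq:windows}
 \int_0^tH(s)\|\Phi(s,0)z(s)\|^2\,ds\le2\|\bar z(t)\|^2 .
\end{equation}
Let $y$ be a trajectory of a consistent system with $\|y(0)\|\le1/8$, and put $z(s)=\Phi(0,s)y(s)$. Since $\|\Phi(0,s)\|\le1$, we have $\|\dot z\|\le\frac12H\|y\|^2$. By \eqref{eq:windows}, $\|\bar z\|\le\frac18+\|\bar z\|^2$. This inequality fails when $\|\bar z\|=1/4$, so by continuity $\|\bar z\|<1/4$ throughout.

Let $y'$ be a second such trajectory of the same system, and put $u(s)=\Phi(0,s)(y(s)-y'(s))$. Then $\|\dot u\|\le\frac12H(\|y\|+\|y'\|)\|y-y'\|$. The Cauchy--Schwarz inequality and \eqref{eq:windows} give $\|\bar u\|\le\|u(0)\|+\frac12\|\bar u\|$. Hence $G^*(1/8,T)\le2$.

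For the last claim take $\delta=5/n$, so that $g_k>4$.
\end{proof}

\section{Consequences for Safety Verification}

Theorem~\ref{thm:main} gives a meaning to a failed verification step. If the bloated simulation is too large, then some system with the same data violates the requirement from a ball $\kappa$ times larger. Part (a) below also shows that, for tubes of moderate width, this system has a Lipschitz constant comparable to $L$.

\begin{corollary}
Suppose that \eqref{eq:acc} holds, and let $\kappa=Cn\ell^2$.
\begin{enumerate}
\item[(a)] Let $\Delta:[0,T]\to(0,\infty)$ be continuous. If $\delta g(t)>\Delta(t)$ for some $t$, then some consistent system has a trajectory from $B_{\kappa\delta}(\theta)$ whose distance from $\xi(t')$ is at least $\Delta(t')$ at some time $t'$. If $H\Delta\le L$ throughout, this system can be chosen $2L$-Lipschitz.
\item[(b)] Let the safe set be closed and convex. If it contains $\xi(t_i)+\delta Z_i$, then all trajectories of \eqref{eq:system} from $B_\delta(\theta)$ are safe at time $t_i$. Otherwise, some consistent system has a trajectory from $B_{\kappa\delta}(\theta)$ that is unsafe at time $t_i$.
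\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $t\in[t_i,t_{i+1}]$. Continuing admissible functions without forcing shows that $R(\kappa\delta,t_i)\le eR(\kappa\delta,t)$. By Theorem~\ref{thm:main} with $\eta=1$ and Lemma~\ref{lem:witness},
\[
 \delta g(t)\le e\delta g_i\le\frac{2e}{\kappa}R(\kappa\delta,t_i)\le R(\kappa\delta,t).
\]
So some admissible $y$ with $\|y(0)\|\le\kappa\delta$ has $\|y(t)\|>\Delta(t)$. Let $t'$ be the first time at which $\|y(t')\|\ge\Delta(t')$, and apply Lemma~\ref{lem:witness} on $[0,t']$.

(b) The first claim is Lemma~\ref{lem:sound}. Let $K=K(\kappa\delta,t_i)$, and let $u$ be a unit vector. Take $\eta=1$ and $X=uu^T$ in \eqref{eq:dir}. By symmetry of $K$, we have $\E\,\spt_K(X\zeta)=\E|u^T\zeta|\,\spt_K(u)\le\spt_K(u)$. Since also $\kappa\delta\|\Phi_{i0}^Tu\|\le\spt_K(u)$, we get
\[
 \spt_{\delta Z_i}(u)\le\frac{3}{2\kappa}\spt_K(u)\le\spt_K(u).
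\]
So $\delta Z_i$ lies in the closed convex hull of $K$. If the safe set does not contain $\xi(t_i)+\delta Z_i$, then it misses a point of $\xi(t_i)+K$. Lemma~\ref{lem:witness} supplies the system.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is \cite{fanmitra}, from which we take the problem, the form of the discrepancy function and the coarse one-step enclosure. Maidens and Arcak \cite{maidens} bloat simulations using bounds on matrix measures. Fan, Kapinski, Jin and Mitra \cite{emsoft,tecs} choose the norm that minimizes the exponent on each segment. Their optimality is local in time, whereas Theorem~\ref{thm:main} concerns the gain accumulated from time zero. Harapanahalli and Coogan sharpen the Jacobian enclosure by comparing with the known trajectory \cite{ldi}, and tune a time-varying norm by iterative dynamic programming \cite{normotope}. These methods can use entry-wise information that our model ignores, so they can do better on particular systems. Proposition~\ref{prop:ellipse} limits their ellipsoidal versions whatever information they use.

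Another line of work follows the linearized flow. Sensitivity analysis \cite{donze} keeps only the term $\|\Phi(t,0)\|$. The $C^1$ Lohner algorithm \cite{zgl} and Lagrangian reachability \cite{lrt,lrtng} enclose the gradient of the flow rigorously. Conservative linearization \cite{althoff} treats the nonlinear remainder as a bounded input, and \cite{girard} avoids the wrapping effect for linear systems with such inputs. Our sets $Z_i$ combine these last two ideas for differences of trajectories, and we do not claim that construction as new. We know of no earlier converse for it of the kind given by Lemma~\ref{lem:key}.

Two recent papers give complexity guarantees of a different kind. Zhang and Yap \cite{zhangyap} bound the cost of a complete validated algorithm in terms of a logarithmic norm over the reachable region. Liu, Tabbara, Sibai and Mallada \cite{liu} bound the sample complexity of reachability in the worst case over a class of systems. Our comparison holds separately for each linearization. Measuring conservatism by the factor by which an uncertainty must be enlarged is familiar from the matrix cube theorem \cite{bental}.

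\section{Conclusions and Future Work}

For systems with a Lipschitz Jacobian and an accurate linearization, a discrepancy function computed in polynomial time matches the optimal gain of Definition~\ref{def:opt} within a factor $1+\eta$, at the price of a factor $O(n\log^2(2k)/\eta)$ in the initial radius. Methods that propagate centered ellipsoids can lose a power of the horizon even in the plane.

We do not know whether the logarithmic factors are necessary. Proposition~\ref{prop:dim} concerns only $\alg$, so another polynomial-time procedure might have a better dependence on $n$. It also remains open to prove similar guarantees for entry-wise bounds on second derivatives and for input-to-state discrepancy.

\appendix
\section{Appendix: Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
Discard the zero matrices. If none remain, there is nothing to prove. Choose the $X_m$ to maximize $\det Z$, where $Z=\sum_mM_mX_m$, over the compact convex set given by $\|X_m\|_F\le1$. The choice $X_m=M_m^T/\|M_m\|_F$ shows that the maximum is positive.

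Put $Y_m=Z^{-1}M_m$ and $c_m=\|Y_m\|_F>0$. The first-order condition for $\log\det Z$ says that $X_m$ maximizes $\operatorname{tr}(Y_mX)$ over $\|X\|_F\le1$. So $X_m=Y_m^T/c_m$, and
\[
 \sum_mY_mY_m^T/c_m=Z^{-1}Z=I .
\]
Taking traces gives $\sum_mc_m=n$. By the Cauchy--Schwarz inequality,
\[
 \sum_m\|NM_m\|\le\sum_m\|NZY_m\|_F
 \le\Big(\sum_mc_m\Big)^{1/2}\Big(\sum_m\frac{\|NZY_m\|_F^2}{c_m}\Big)^{1/2}=\sqrt n\,\|NZ\|_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write $p$ and $q$ as linear images of one standard Gaussian vector $\zeta$. After a rotation, $\|p\|^2=\sum_a\lambda_a\zeta_a^2$ with $\lambda_a\ge0$ and $\sum_a\lambda_a=\sigma^2$. For $t>0$ put $u=1/(2t^2\sigma^2)$. Then
\[
 \E\,e^{-u\|p\|^2}=\prod_a(1+2u\lambda_a)^{-1/2}\le(2u\sigma^2)^{-1/2}=t .
\]
Reweight the law of $\zeta$ by $e^{-u\|p\|^2}$ and normalize. The coordinates stay independent and centered, and their variances become $1/(1+2u\lambda_a)\le1$. The second moment of $q$ therefore does not increase, so $\E[\|q\|^2e^{-u\|p\|^2}]\le t\,\E\|q\|^2$.

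Since $\mathbf 1_{\{\|p\|\le t\sigma\}}\le e^{1/2}e^{-u\|p\|^2}$, we obtain
\[
 \Pr(\|p\|\le t\sigma)\le2t,\qquad\E\big[\|q\|^2\mathbf 1_{\{\|p\|\le t\sigma\}}\big]\le2t\,\E\|q\|^2 .
\]
The first claim is the case $t=\epsilon$. For the second, note that on the event $\|p\|>\epsilon\sigma$,
\[
 \frac{\sigma}{\|p\|}\le1+\int_\epsilon^1\mathbf 1_{\{\|p\|\le t\sigma\}}\,\frac{dt}{t^2}.
\]
Multiply by $\|q\|^2/\sigma$ and take expectations.
\end{proof}

\end{document}
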